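# Limits of support estimation from optimal pseudo-moments in the moment-sum-of-squares hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-moments of fixed order in the moment-sum-of-squares (SoS) hierarchy approach moments of measures on the minimizers. Schlosser gave a rate for this convergence and proposed to locate the minimizers by a power method based on pseudo-moments of high order. We show how far this can go. Suppose that the constraints are Archimedean, the feasible set is the closure of its interior, and the minimizers are finite in number or interior. We apply the power method to optimal solutions, with an order proportional to the level $d$. Its limit consists only of minimizers if and only if the hierarchy converges geometrically. Otherwise the limit reaches the boundary of the feasible set, and on the ball it contains a projected great circle through a minimizer. For the standard ball and cube, if the error does not decay superpolynomially, the transition occurs at order $\log d$ along infinitely many levels. We also show that optimal densities in the upper bound hierarchy have polynomially heavy tails.

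## 1 Introduction

The moment-SoS hierarchy [15] approximates a polynomial optimization problem (POP)
$$f^\star=\min_{x\in K}f(x)$$
by semidefinite programs with values $m_d\nearrow f^\star$. Their solutions $L_d$ also carry information on the set $S^\star$ of minimizers. Schweighofer [22] showed that pseudo-moments of fixed order approach moments of measures on $S^\star$, and Schlosser [21] obtained a rate from the work of Baldi and Mourrain [2]. If the minimizer is unique, the linear pseudo-moments converge to it.

One would like to strengthen convergence of moments to convergence of supports. Section 7 of [21] proposes two tools for this: the Christoffel–Darboux kernel [17] and a power method based on [12]. The power method keeps the points $x$ with $|q(x)|\le\max_jL_d(q^{2j})^{1/2j}$ for all test polynomials $q$. Its convergence, and the choice of the test polynomials and of the order $2k$ of the moments used, are left open there.

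We prove lower bounds that hold instance by instance. We assume that the constraints are Archimedean and that $K$ is the closure of its interior.

1. **A dichotomy** (Corollary 5.6). Let $S^\star$ be finite or contained in the interior of $K$. For optimal solutions and $k=\lfloor d/2\rfloor$, the limit of the power method lies in $S^\star$ exactly when $f^\star-m_d$ decays geometrically. Otherwise it meets $\partial K$, and for $n=1$ it is all of $K$. On the unit ball it contains an ellipse of diameter two through a minimizer.

2. **A threshold** (Corollary 5.7). Consider the standard ball or cube, with an error that does not decay superpolynomially. Along infinitely many levels, the limit lies in $S^\star$ if $k=O(\log d)$, and is large in the sense of Section 4 if $k/\log d\to\infty$.

3. **The price of localization** (Theorem 5.3 and Proposition 5.4). Confining a solution to a small neighborhood of $S^\star$ through moments of order $2k$ raises the bound as much as $\Theta(k)$ further levels do, up to an error $e^{-ck}$. This holds above a cutoff in $k$ that is $o(d)$ in general and $O(\log d)$ for the standard ball and cube.

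4. **The upper bound hierarchy** (Theorem 6.1). For the Lebesgue measure and $S^\star$ as in item 1, optimal densities keep mass at least $d^{-C}$ outside a fixed neighborhood of $S^\star$.

Finite convergence is generic [18], and it counts as geometric here. The negative results for the moment hierarchy thus concern the instances for which polynomial rates are relevant.

**Related work.** Sharp worst-case rates for the values $m_d$ were announced in [5]. They do not describe the support of optimal solutions. The closest results we know are two univariate examples solved by Henrion [8] and by Henrion and Safey El Din [9]. Their optimal solutions are atomic, with atoms spread over the feasible interval. We show that such spreading is forced, in every dimension, whenever convergence is not geometric. Support information from pseudo-moments is used algorithmically in [7, 13].

Our statements are modeled on the theorems of Jentzsch–Szegő and Kadec on zeros and alternation points of polynomial approximants [1]. Bloom [4] relates geometric convergence of multivariate approximation to extremal functions. We use Hörmander's $L^2$ estimates [10], and the device of extending from a diagonal, borrowed from [6]. Reweighting pseudo-moments by squares is standard, see [3].

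Sections 2 and 3 fix notation and tools. Section 4 introduces the geometric condition. Section 5 treats the moment hierarchy and Section 6 the upper bound hierarchy. Section 7 discusses limitations, and Section 8 concludes. Two technical lemmas are proved in the appendix.

## 2 Notation

We write $\mathbb R[X]_\ell$ and $\mathbb C[X]_\ell$ for the polynomials of degree at most $\ell$ in $n$ variables, and $\|h\|_E=\max_E|h|$. The polynomial $\bar h$ has the conjugate coefficients of $h$, so $h\bar h$ is a sum of two real squares. Real linear forms are extended complex linearly. We put $\langle z\rangle=(1+\|z\|^2)^{1/2}$ and denote the Lebesgue measure by $\lambda$.

The constants $c,C>0$ may change from line to line. They depend on fixed data, but never on the integers $d,k,l,\ell$ or on a solution of a relaxation.

## 3 Preliminaries

### 3.1 The moment-SoS hierarchy

Let $K=\{x\in\mathbb R^n:p_1(x)\ge0,\dots,p_m(x)\ge0\}$ with nonzero $p_i$, and put $p_0=1$. Let $\mathcal Q_d$ be the cone of sums $\sum_i\sigma_ip_i$ with $\sigma_i$ SoS and $\deg(\sigma_ip_i)\le2d$. Our level $d$ is thus level $2d$ in [21].

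**Standing assumption.** The cost $f$ is not constant, $K$ is nonempty and is the closure of its interior, and $\bigcup_d\mathcal Q_d$ is Archimedean.

With $\mathcal L_d=\{L\in\mathcal Q_d^*:L(1)=1\}$, set
$$m_d=\inf_{L\in\mathcal L_d}L(f),\qquad e_d=f^\star-m_d,\qquad \Delta_d=m_{d+1}-m_d.$$
We call $L\in\mathcal L_d$ *accurate* if $L(f)\le m_d+\Delta_d/2$. Optimal solutions are accurate. The normalized Lebesgue measure on $K$ is strictly feasible, so $f-m_d\in\mathcal Q_d$ for large $d$.

We use Putinar's theorem [20] in the following uniform form.

**(P)** A compact family of polynomials of bounded degree, all strictly positive on $K$, lies in a single $\mathcal Q_b$.

Indeed, such a family lies in the convex hull of finitely many strictly positive polynomials.

Let $\kappa(d)$ be the least integer $\kappa\ge\log d$ such that
$$L(h\bar h)\le e^{\kappa}\|h\|_K^2\,L(1)\qquad\text{for all }\ell\le d,\ h\in\mathbb C[X]_\ell,\ L\in\mathcal Q^*_{\ell+\kappa}.\tag{1}$$
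The *standard ball* is described by $1-\|X\|^2\ge0$, and the *standard cube* by $1-X_i^2\ge0$ for all $i$.

**Lemma 3.1.** It holds that $\kappa(d)=o(d)$. For the standard ball and cube, $\kappa(d)=O(\log d)$.

The proof is in Appendix B.

### 3.2 The power method

For $L\in\mathcal L_d$, $k\le d$ and nonconstant $q\in\mathbb R[X]$, let
$$\|q\|_{L,k}=\max\{L(q^{2j})^{1/2j}:1\le j\le k/\deg q\},$$
with $\max\emptyset=0$.

**Definition 3.2.** Let $\Lambda\subset\mathbb N$ be infinite. For $d\in\Lambda$, let $L_d\in\mathcal L_d$ and $k_d\le d$, with $k_d\to\infty$. The *limit of the power method* is
$$\widehat S=\Big\{x\in K:|q(x)|\le\limsup_{d\in\Lambda}\|q\|_{L_d,k_d}\ \text{ for all nonconstant }q\Big\}.$$

If all $L_d$ come from one measure on $K$, then $\widehat S$ is its support [12]. Using fewer test polynomials only enlarges the set. Our lower bounds on $\widehat S$ therefore hold for every choice of test family.

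### 3.3 The extremal function

For compact $E\subset\mathbb C^n$, Siciak's extremal function [14] is
$$V_E(z)=\sup\{\ell^{-1}\log|h(z)|:\ell\ge1,\ h\in\mathbb C[X]_\ell,\ \|h\|_E\le1\}\in[0,\infty].$$
We write $V=V_K$. Then $|h|\le\|h\|_Ke^{\ell V}$ for $h\in\mathbb C[X]_\ell$, and $V_E\ge V$ for $E\subset K$.

Pawłucki and Pleśniak [19] proved that a compact semialgebraic set which is the closure of its interior is uniformly polynomially cuspidal. This gives $\gamma\in(0,1]$ such that, for $0<\rho\le1/2$,
$$V(z)\le C\rho^\gamma\ \text{ if }\operatorname{dist}(z,K)\le\rho,\qquad \lambda(K\cap B(x,\rho))\ge\rho^C\ \text{ if }x\in K.\tag{2}$$

A *weight of growth $A$* is a plurisubharmonic (psh) function $u:\mathbb C^n\to\mathbb R$ such that $u\le A\log\langle z\rangle+C$, and $|u(z)-u(z')|\le C\|z-z'\|^\gamma$ whenever $\|z-z'\|\le1$. Thus $du$ has bounded oscillation on balls of radius $d^{-1/\gamma}$.

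Translating polynomials gives $V(z+w)\le V(z)+\sup_{x\in K}V(x+w)$, so $V$ is a weight of growth one. Moreover, $V-\log\langle z\rangle$ is bounded, and $V$ vanishes exactly on $K$.

**Lemma 3.3.** Fix a polynomial $g\ne0$. For $\ell\ge2$ and $h\in\mathbb C[X]_\ell$,
$$\|\nabla h\|_K\le\ell^C\|h\|_K,\qquad\|h\|_K^2\le\ell^C\int_K|h|^2\,d\lambda,\qquad\|h\|_K\le\ell^C\|gh\|_K.$$
The last constant depends on $g$ only through its top-degree part $\hat g$.

*Proof.* By (2), $|h|\le C\|h\|_K$ within distance $\rho=\frac12\ell^{-1/\gamma}$ of $K$. Cauchy's estimates give the first inequality, and the volume bound in (2) then gives the second.

For the third, choose a unit vector $w$ with $\hat g(w)\ne0$, and let $x\in K$. By Jensen's formula, the mean of $\log|g(x+\zeta w)|$ over $|\zeta|=\rho$ is at least $\log|\hat g(w)|+\deg g\,\log\rho$. Subharmonicity of $\log|h|$ gives $|h(x)|\le C\rho^{-\deg g}\|gh\|_K$. ∎

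**Theorem 3.4** (Hörmander [10, Theorems 4.4.2 and 4.4.3]). Let $\psi$ be psh on $\mathbb C^N$.

(a) For each $\bar\partial$-closed $(0,1)$-form $\alpha$ with $\int|\alpha|^2e^{-\psi}<\infty$, there is $v$ with $\bar\partial v=\alpha$ and
$$\int|v|^2e^{-\psi}\langle z\rangle^{-4}\le\int|\alpha|^2e^{-\psi}.$$

(b) Suppose $\psi$ oscillates by at most $C_0$ on unit balls. Every holomorphic $R$ on a linear subspace $Y$ of codimension $r$, with $\int_Y|R|^2e^{-\psi}<\infty$, has an entire extension $\tilde R$ with
$$\int|\tilde R|^2e^{-\psi}\langle z\rangle^{-6r}\le C(C_0,r)\int_Y|R|^2e^{-\psi}.$$

We also use the following estimate for smooth $v$ on $\mathbb C^n$ [11]:
$$|v(z)|\le C\rho^{-n}\|v\|_{L^2(B(z,\rho))}+C\rho\sup_{B(z,\rho)}|\bar\partial v|.\tag{3}$$

## 4 Small sets

**Definition 4.1.** A compact set $E\subset K$ is *small* if there is a bounded open set $\Omega\subset\mathbb C^n$ with $S^\star\subset\Omega$ and $V_E>V$ on $\partial\Omega\setminus K$.

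Compact subsets of small sets are small. A *great ellipse* is the orthogonal projection to $\mathbb R^n$ of a great circle of the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$. It has diameter two. The great ellipses through the origin are the diameters of the ball.

**Proposition 4.2.** A compact set $E\subset K$ is small in each of the following cases.

1. $E$ is finite.
2. $E$ lies in the interior of $K$.
3. $n=1$ and $E\ne K$.
4. $K=[-1,1]^n$ and no coordinate projection maps $E$ onto $[-1,1]$.
5. $K$ is the unit ball and $E$ contains no great ellipse through a minimizer.

*Proof.* In case 1, $V_E=\infty$ outside $E$.

In case 2, $T(E)\subset K$ for all real affine maps $T$ near the identity, so $V_E(z)\ge V(Tz)$. The points $Tz$ fill a complex neighborhood of $z$ if $z\notin\mathbb R^n$, and a real neighborhood otherwise. Hence $V_E(z)>V(z)$ unless $z$ is a local maximizer of $V$ or of $V|_{\mathbb R^n}$. These two functions have only countably many local maximum values. Take $\Omega=\{V<c\}$ for any other value $c>0$.

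For the remaining cases we use a planar fact.

(∗) Let $K_1\subset\mathbb C$ be the closed unit disc or a finite union of nondegenerate compact real intervals. If a compact set $E_1\subset K_1$ misses a point of $\partial K_1$, then $V_{E_1}>V_{K_1}$ on $\mathbb C\setminus K_1$.

To see this, enlarge $E_1$ to $K_1$ minus a small open disc around that point. The difference of the two Green functions is harmonic and nonnegative on the connected set $\mathbb C\setminus K_1$. It is positive near the point, and hence everywhere.

This proves case 3. Case 4 follows from the product formula $V(z)=\max_iV_{[-1,1]}(z_i)$, see [14].

For case 5, let $z\notin K$ and lift it to $Z=(z,z_{n+1})$ with $\sum_iZ_i^2=1$. Then $Z=a\cosh\tau+ib\sinh\tau$ with $\tau>0$ and orthonormal $a,b\in\mathbb R^{n+1}$. Let $\Gamma_z$ be the projection of the circle $s\mapsto a\cos s+b\sin s$. Restricting a polynomial to $\Gamma_z$ gives a trigonometric polynomial, and evaluating it at $s=i\tau$ shows that $V(z)\le\tau$.

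Suppose $\Gamma_z\not\subset E$. Let $\tilde E\subset\mathbb S^n$ be the preimage of $E$, and put $w(X)=(a-ib)\cdot X$. Then $w(Z)=e^\tau$, while $w(\tilde E)$ lies in the unit disc and misses a point of its boundary. By (∗), there is a univariate $h$ of degree at most $\ell$ with $|h|\le1$ on $w(\tilde E)$ and $|h(e^\tau)|>e^{\ell\tau}$.

Modulo the equation of the sphere, write $h(w)^l=H_0+X_{n+1}H_1$ with $H_0,H_1\in\mathbb C[X_1,\dots,X_n]$. The polynomials $H_0$ and $(1-\sum_{i\le n}X_i^2)H_1^2$ are bounded by one on $E$ and have degrees at most $l\ell$ and $2l\ell$. Thus $|h(e^\tau)|^l\le2e^{l\ell V_E(z)}$. Letting $l\to\infty$ gives $V_E(z)>\tau\ge V(z)$.

If $E$ is not small, there are points $z\notin K$ arbitrarily near $S^\star$ with $V_E(z)=V(z)$, and hence $\Gamma_z\subset E$. As $z$ approaches a minimizer, $\tau\to0$. A subsequence of the $\Gamma_z$ then converges to a great ellipse in $E$ through that minimizer. ∎

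## 5 Spreading of optimal pseudo-moments

The idea is to lower the degree of an optimal certificate from a higher level. The error this causes is exponentially small near a small set, so a solution localized there hardly sees it.

Fix $M>\max_Kf-f^\star$, and put
$$y_t=1-\frac{f-t}{M},\qquad y=y_{f^\star}.$$
On $K$ we have $0<y\le1$, with $y=1$ exactly on $S^\star$. By (P), there is $b_0$ such that, for all $t$ near $f^\star$ and all $l\ge1$,
$$(f-t)(1-y_t^{2l})=\frac{(f-t)^2}{M}(1+y_t)\sum_{i<l}y_t^{2i}\ \in\ \mathcal Q_{l\deg f+b_0}.\tag{4}$$

**Lemma 5.1** (Lowering the degree). Let $E$ be small. There exist

- a weight $u\ge0$ of growth $A\in\mathbb N$ that vanishes on $E$,
- a function $\chi\in C_c^\infty(\mathbb C^n,[0,1])$ that equals one near $S^\star$,
- constants $\eta,\beta\in(0,1)$,

with the following property. Let $l\ge1$, $d\ge(A+1)l$ and $|t-f^\star|\le\beta$, and put
$$j=\lfloor\beta l\rfloor,\qquad D=d-Al-j,\qquad\Phi=DV+lu.$$
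Then $|y_t|^l\le e^{lu-7\eta l}$ wherever $\chi\ne1$. Moreover, for every $h\in\mathbb R[X]_{d+j}$ with $\|h\|_K\le1$ there is $G\in\mathbb R[X]_{d-j+2}$ such that, on $\mathbb C^n$,
$$|\chi y_t^lh|\le e^{\Phi+\eta l},\qquad|\chi y_t^lh-G|\le d^C\langle z\rangle^2e^{\Phi-7\eta l}.\tag{5}$$

*Proof.* Put $\varphi=\max\{\log|y|,-1\}$, and take $\Omega$ from Definition 4.1. We may take $\Omega$, and all sets and weights chosen below, invariant under complex conjugation.

1. *A first weight.* The set $T=\partial\Omega\cap\{\varphi\ge0\}$ is compact and disjoint from $K$. Hence there are finitely many $h_i\in\mathbb C[X]_{\ell_i}$ with $\|h_i\|_E\le1$ such that
$$W=\max\{V,\ \max_i\ell_i^{-1}\log|h_i|\}$$
exceeds $V$ on $T$. The function $\max\{\ell_i^{-1}\log|h_i|,\log\langle z\rangle-C\}$ is Lipschitz, because $|h_i|\ge c\langle z\rangle^{\ell_i}$ where its first entry dominates. So $W$ is a weight of growth one. It satisfies $W\ge V$ and vanishes on $E$.

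   Choose $A_0\in\mathbb N$ with $A_0(W-V)>\varphi$ on $T$. This inequality then holds on all of $\partial\Omega$. It therefore holds on a compact neighborhood $\mathcal N$ of $\partial\Omega$ that is disjoint from $S^\star$.

2. *Gluing.* Let $u_0=\max\{A_0W,A_0V+\varphi\}$ on $\Omega$, and $u_0=A_0W$ elsewhere. The two formulas agree near $\partial\Omega$, so $u_0$ is a weight of growth $A_0$. It is nonnegative and vanishes on $E$.

   Choose $\chi\in C_c^\infty(\Omega,[0,1])$ equal to one on $\Omega\setminus\mathcal N$. The closed set $Z=\operatorname{supp}(1-\chi)$ misses $S^\star$, so $\varphi<0$ on $Z\cap K$. Since $V>0$ off $K$ and $\varphi\le C(1+V)$, we have $\varphi\le A_1V-8\eta$ on $Z$ for some $A_1\in\mathbb N$ and all small $\eta>0$.

   Put $u=u_0+A_1V$ and $A=A_0+A_1$. For small $\eta$,
$$AV+\varphi\le u\ \text{ on }\operatorname{supp}\chi,\qquad AV+\varphi\le u-8\eta\ \text{ on }\operatorname{supp}\bar\partial\chi,\qquad\varphi\le u-8\eta\ \text{ on }Z.\tag{6}$$

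3. *Choice of $\beta$.* Take $\beta$ so small that $|y_t|\le e^{\varphi+\eta/2}$ on $\mathbb C^n$, and $2\beta V\le\eta/2$ on $\operatorname{supp}\chi$. The bound on $|y_t|^l$ follows from (6). For $H=y_t^lh$, the identity $d+j=D+Al+2j$ gives
$$|H|\le\exp\big(DV+l(AV+\varphi)+\eta l\big)\quad\text{on }\operatorname{supp}\chi.$$
This proves the first bound in (5). It also gives $|H|\le e^{\Phi-7\eta l}$ on $\operatorname{supp}\bar\partial\chi$.

4. *Solving $\bar\partial$.* Theorem 3.4(a), with $\psi=2\Phi$, yields $v$ with $\bar\partial v=H\bar\partial\chi$ and
$$\int|v|^2e^{-2\Phi}\langle z\rangle^{-4}\le Ce^{-14\eta l}.$$
The function $G=\chi H-v$ is entire, so $v$ is smooth. Estimate (3) with $\rho=d^{-1/\gamma}$ gives the second bound in (5). Since $\Phi$ has growth $d-j$, the function $G$ is a polynomial of degree at most $d-j+2$. By symmetry, the real polynomial $(G+\bar G)/2$ satisfies the same bound. ∎

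The next lemma turns pointwise bounds into bounds for pseudo-moments, at degrees close to the top degree. It is proved in Appendix A.

**Lemma 5.2.** Let $u$ be a weight of growth $A\in\mathbb N$, let $s\ge0$, and let $\omega\in\mathbb R[X]$ satisfy $\omega>e^{2u}$ on $K$. There is $C$ with the following property. Suppose that the integers $l\ge1$ and $D\ge0$ satisfy
$$Cl\le d,\qquad D+Al+\kappa(d)+C\le d.$$
Then every $L\in\mathcal L_d$ and every polynomial $R$ with $|R|\le\langle z\rangle^se^{2DV+2lu}$ on $\mathbb C^n$ satisfy
$$|L(R)|\le d^Ce^{\kappa(d)}L(\omega^l).$$

**Theorem 5.3** (Localization costs levels). Every small set $E$ has an open neighborhood $U$ in $K$ with the following property. Let $q_1,\dots,q_J$ be nonconstant real polynomials with
$$\{x\in K:|q_i(x)|\le1\text{ for all }i\}\subset U.$$
There are $c,C>0$ such that, for $d\ge C$, $C\kappa(d)\le k\le d$ and $L\in\mathcal L_d$,
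$$\|q_i\|_{L,k}\le1\text{ for all }i\quad\Longrightarrow\quad L(f)\ge m_{d+\lceil ck\rceil}-e^{-ck}.$$

*Proof.* We use the notation of Lemma 5.1 and set $U=\{x\in K:u(x)<\eta\}$. Let $l=\lfloor\varepsilon k\rfloor$, where $\varepsilon>0$ is fixed and small enough for the finitely many conditions of the form $Cl\le k$ used below.

1. *A majorant for the weight.* On the compact set $K\setminus U$ we have $\max_i|q_i|>1$. For a large integer $b$, the polynomial
$$\omega=e^{2\eta}\Big(1+\frac{\eta}{J+1}\sum_iq_i^{2b}\Big)$$
therefore exceeds $e^{2u}$ on $K$. By Hurwitz's proof of the arithmetic-geometric mean inequality, $\sum_{i=0}^J\frac{\alpha_i}{l}T_i^{2l}-T^{2\alpha}$ is SoS whenever $|\alpha|=l$. Substitute $T_0=1$ and $T_i=q_i^b$. Since $L(q_i^{2bl})\le1$, expanding $\omega^l$ gives
$$L(\omega^l)\le e^{2\eta l}(1+\eta)^l\le e^{3\eta l}.\tag{7}$$

2. *A certificate from a higher level.* Put $t=m_{d+j}$. For large $d$ we have $|t-f^\star|\le\beta$ and
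$$f-t=\sum_\nu g_\nu h_\nu^2,\qquad g_\nu\in\{p_0,\dots,p_m\},\quad\deg h_\nu\le d+j,$$
with at most $d^C$ terms. On $K$ each term lies between $0$ and $C$. Lemma 3.3 gives $\|h_\nu\|_K\le d^C$.

3. *Lowering its degree.* Apply Lemma 5.1 to each $h_\nu$, after normalization, to obtain $G_\nu$. Put $H_\nu=y_t^lh_\nu$ and $v_\nu=\chi H_\nu-G_\nu$. The polynomial $R=(f-t)y_t^{2l}-\sum_\nu g_\nu G_\nu^2$ satisfies
$$R=(1-\chi^2)(f-t)y_t^{2l}+\sum_\nu g_\nu v_\nu(2\chi H_\nu-v_\nu).$$
By Lemma 5.1, for a fixed $s$,
$$|R|\le d^C\langle z\rangle^se^{2\Phi-6\eta l}\quad\text{on }\mathbb C^n.$$

4. *Applying $L$.* If $k/\kappa(d)$ exceeds a large constant, then $j\ge\kappa(d)+C$ and Lemma 5.2 applies. With (7) and $\kappa(d)\ge\log d$, it gives
$$|L(R)|\le d^Ce^{\kappa(d)}e^{-3\eta l}\le e^{-\eta l}.$$
Also $g_\nu G_\nu^2\in\mathcal Q_d$, because $\deg G_\nu\le d-j+2$. By (4),
$$L(f)-m_{d+j}\ \ge\ L\big((f-t)y_t^{2l}\big)\ \ge\ L(R)\ \ge\ -e^{-\eta l}.$$
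Both $j$ and $\eta l$ are at least a constant multiple of $k$. ∎

The number of levels in Theorem 5.3 has the right order.

**Proposition 5.4.** Let $q_1,\dots,q_J$ be nonconstant with $|q_i|<1$ on $S^\star$. There is $C\in\mathbb N$ with the following property for large $d$ and $1\le k\le d$. For each $L'\in\mathcal L_{d+Ck}$ with $L'(f)\le f^\star$, there is $L\in\mathcal L_d$ with $L(f)\le L'(f)$ and $\|q_i\|_{L,k}\le1$ for all $i$.

*Proof.* Put $t=L'(f)\in[m_d,f^\star]$, and choose $b\ge1$ with $|q_i|y^b<1$ on $K$. By (P), the polynomials $1-q_i^2y_t^{2b}$ lie in a fixed $\mathcal Q_{b'}$ for large $d$. Define
$$L(h)=\frac{L'(y_t^{2bk}h)}{L'(y_t^{2bk})}.$$
For large $C$, this form is feasible at level $d+k\max_i\deg q_i$.

Nonnegative univariate polynomials are SoS, so Jensen's inequality applies to powers of a single polynomial. As $L'(y_t)=1$, the denominator is at least one. By (4), $L(f)\le t$. Finally, $L(q_i^{2k})\le L'((q_iy_t^b)^{2k})\le1$, and Jensen's inequality gives $L(q_i^{2j})\le1$ for $j\le k$. ∎

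### 5.1 Consequences for the power method

**Theorem 5.5.** In Definition 3.2, let the $L_d$ be accurate.

(a) If $\Delta_d>0$ and $k_d/(\kappa(d)+\log(1/\Delta_d))\to\infty$ along $\Lambda$, then $\widehat S$ is not small.

(b) If $k_d\le d/2$ and $k_d=O(\log(1/e_{d-\deg f}))$ along $\Lambda$, then $\widehat S\subset S^\star$. Here $\log(1/0)=\infty$.

*Proof.* (a) Suppose $\widehat S$ is small, and take $U$ from Theorem 5.3. For each $x\in K\setminus U$ there is $q$ with
$$|q(x)|>1>\limsup_{d\in\Lambda}\|q\|_{L_d,k_d}.$$
By compactness, finitely many such $q$ satisfy the hypothesis of Theorem 5.3. For large $d\in\Lambda$ we obtain
$$m_d+\Delta_d/2\ \ge\ L_d(f)\ \ge\ m_{d+1}-e^{-ck_d}.$$
Thus $\Delta_d\le2e^{-ck_d}$, a contradiction.

(b) Put $d'=d-\deg f$ and $g=f-m_{d'}\in\mathcal Q_{d'}$. For large $d$, (P) gives
$$Mg-g^2=\big(g(M-g)^2+g^2(M-g)\big)/M\in\mathcal Q_d.$$
Hence $L_d(g^2)\le Me_{d'}$, and so $L_d((f-f^\star)^2)\le Ce_{d'}$. By assumption, $e_{d'}\le\theta^{4k_d}$ for some $\theta\in(0,1)$ and all large $d\in\Lambda$.

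Let $x\in K\setminus S^\star$. By the Weierstrass theorem, there is $q=h\cdot(f-f^\star)$ with $q(x)=1$ and $\|q\|_K<\theta^{-1/2}$. Apply (P) to $\theta^{-1}-q^2$ and to $C-h^2$. For $j\le k_d/\deg q$ and large $d$, we get
$$L_d(q^{2j})\le\theta^{-j}L_d(q^2)\le C\theta^{-j}\theta^{4k_d}\le\theta^j.$$
So $\|q\|_{L_d,k_d}\le\theta^{1/2}<q(x)$, and $x\notin\widehat S$. ∎

**Corollary 5.6** (Dichotomy). Let $L_d$ be accurate for all large $d$, and let $k_d=\lfloor d/2\rfloor$. If $e_d=O(\theta^d)$ for some $\theta<1$, then $\widehat S\subset S^\star$. Otherwise $\widehat S$ is not small.

In particular, suppose $S^\star$ is finite or lies in the interior of $K$. Then $\widehat S\subset S^\star$ if and only if the hierarchy converges geometrically.

*Proof.* The first claim is Theorem 5.5(b). If convergence is not geometric, then $e_d=\sum_{d'\ge d}\Delta_{d'}$ forces $\Delta_d^{1/d}\to1$ along a subsequence. Theorem 5.5(a) applies to that subsequence, because $\kappa(d)=o(d)$. Its limit set is contained in $\widehat S$. The last claim follows from Proposition 4.2. ∎

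**Corollary 5.7** (Logarithmic threshold). Consider the standard ball or cube. Suppose $e_d\ge d^{-a}$ for some $a>0$ and infinitely many $d$. Then
$$\Lambda=\{d:\Delta_d\ge d^{-a-2}\}$$
is infinite, and accurate solutions $L_d$, $d\in\Lambda$, have the following properties.

1. If $k_d=O(\log d)$, then $\widehat S\subset S^\star$.
2. If $k_d/\log d\to\infty$, then $\widehat S$ is not small.
3. On the ball, for each $x^\star\in S^\star$ and $\theta\in(0,1)$ there is $C$ such that, for large $d\in\Lambda$,
$$L_d\big(\|X-x^\star\|^{2k}\big)\ge\theta^{2k}\qquad\text{for all }C\log d\le k\le d.$$

*Proof.* If $\Lambda$ were finite, then $e_d=O(d^{-a-1})$. The error decays at least polynomially [2, 9], so claims 1 and 2 follow from Theorem 5.5 and Lemma 3.1.

For claim 3, put $q=\|X-x^\star\|^2/\theta^2$. The set $K\cap\{q\le1\}$ has diameter less than two, so it is small. Apply Theorem 5.3 at order $k_0=\lceil C_1\log d\rceil$, with $C_1$ so large that $e^{-ck_0}<\Delta_d/2$. It gives $L_d(q^i)>1$ for some $i\le k_0$. Since $q$ is SoS, Cauchy–Schwarz shows that $i\mapsto L_d(q^i)$ is log-convex for $0\le i\le d$. It starts at one, so it stays above one for $k_0\le i\le d$. ∎

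For a unique minimizer, [21] shows that $L_d(\|X-x^\star\|^{2k})\to0$ for each fixed $k\ge1$. Claim 3 shows that, beyond order $\log d$, these pseudo-moments decay in $k$ no faster than those of a measure reaching distance one from $x^\star$.

**Example 5.8** (A unique interior minimizer). On the standard ball in $\mathbb R^3$, let
$$f=X_1^4X_2^2+X_1^2X_2^4+X_3^6-3X_1^2X_2^2X_3^2+\varepsilon\|X\|^6,$$
with $\varepsilon>0$ so small that $f$ is not SoS. Then $S^\star=\{0\}$. We check that $e_d\ge d^{-C}$ by a Markov argument in the style of Stengle [23]. Sharp exponents for related examples are announced in [5].

Write $f+e_d=\sum_\nu g_\nu h_\nu^2$ as in the proof of Theorem 5.3. By Lemma 3.3, the map $(\sqrt{g_\nu}\,h_\nu)_\nu$ has fourth derivatives bounded by $d^C$ on $\|x\|\le1/2$. Let $P$ be its cubic Taylor polynomial at $0$. For $\|x\|\le1$ and $0<\rho\le1/2$,
$$\Big|\sqrt{f(x)}-\rho^{-3}\|P(\rho x)\|\Big|\le d^C\rho+\rho^{-3}\sqrt{e_d}.$$
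The cone of SoS polynomials of degree at most six is closed and does not contain $f$. So the supremum of the left side over $\|x\|\le1$ is at least a fixed $c\in(0,1)$. Taking $\rho=cd^{-C}/2$ proves the claim.

Corollary 5.7 now applies. Along $\Lambda$, the power method returns only the origin if $k_d=O(\log d)$. It returns a set containing an entire diameter of the ball if $k_d/\log d\to\infty$.

**Example 5.9** (One ellipse is best possible). Describe the unit ball by $p=(1-\|X\|^2)^3\ge0$, which is Archimedean, and let $f=1-X_1^2$. The polynomial $(1-X_1^2)^3-p$ is SoS. Hence the $X_1$-marginal of a feasible point is feasible for the same problem with $n=1$. It follows that optimal univariate solutions, placed on the first axis, are optimal.

By [8], $e_d=1/(d(d-2))$. For these solutions and $k_d=\lfloor d/2\rfloor$, the tests $X_2,\dots,X_n$ confine $\widehat S$ to the first axis. By Corollary 5.6 and Proposition 4.2, $\widehat S$ is exactly the diameter on that axis.

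## 6 Tails in the upper bound hierarchy

Lasserre's upper bound hierarchy [16] for the Lebesgue measure is
$$f_d^{\rm ub}=\min\Big\{\int_Kf\sigma\,d\lambda:\ \sigma\text{ SoS},\ \deg\sigma\le2d,\ \int_K\sigma\,d\lambda=1\Big\}.$$
Its values decrease to $f^\star$. Here spreading occurs at every large level, with no hypothesis on the rate.

**Theorem 6.1.** Every small set $E$ has an open neighborhood $U$ in $K$ such that, for all large $d$ and every optimal density $\sigma_d$,
$$\int_{K\setminus U}\sigma_d\,d\lambda\ge d^{-C}.$$

*Proof.* Take $u,\chi,\eta$ from Lemma 5.1 and put $U=\{x\in K:u(x)<\eta\}$. An optimal density is a convex combination of optimal squares $h^2$ with $\int_Kh^2\,d\lambda=1$, so it suffices to treat one of them. By optimality, $h_1=(f-f_d^{\rm ub})h$ is orthogonal to $\mathbb R[X]_d$ in $L^2(K)$. Lemma 3.3 gives $\|h_1\|_K\le d^C$. Put $\tau=\int_{K\setminus U}h^2\,d\lambda$.

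1. *An upper bound.* Let $l=\lceil C_1\log d\rceil$, and apply Lemma 5.1 to $h_1$ with $t=f^\star$. For large $d$ we have $\deg h_1\le d+j$ and $\deg G\le d$. Since $\Phi=lu$ on $K$, orthogonality and (5) give
$$\int_K\chi y^lh_1^2\,d\lambda=\int_Kh_1(\chi y^lh_1-G)\,d\lambda\le d^C\big(e^{-6\eta l}+e^{Cl}\sqrt\tau\big).$$

2. *A lower bound.* Let $K'$ be the closure of $\{x\in\operatorname{int}K:f(x)<f^\star+\varepsilon\}$. For a small fixed $\varepsilon>0$, we have $\chi=1$ and $y\ge e^{-\eta}$ on $K'$. Since $f_d^{\rm ub}\to f^\star$, we also have $\int_{K'}h^2\,d\lambda\ge1/2$ for large $d$. The set $K'$ is semialgebraic and is the closure of its interior. Lemma 3.3, applied on $K'$, gives $\int_{K'}h_1^2\,d\lambda\ge d^{-C}$. Hence
$$\int_K\chi y^lh_1^2\,d\lambda\ge d^{-C}e^{-\eta l}.$$

The constants in these two bounds do not depend on $C_1$. For large $C_1$, the term $d^Ce^{-6\eta l}$ is at most half of the lower bound. This leaves a lower bound on $\tau$ that is polynomial in $1/d$. ∎

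**Corollary 6.2.** Let $\nu_d=\sigma_d\,\lambda|_K$ for optimal densities $\sigma_d$.

1. If $k_d/\log d\to\infty$, the limit of the power method for $(\nu_d)$ is not small.
2. Let $S^\star$ be small, and let $\mathcal K_{d,k}$ be the Christoffel–Darboux kernel of $\nu_d$ of degree $k\le d$. There are $r,\varepsilon>0$ such that, for large $d$, the set $\{x\in K:\mathcal K_{d,k}(x,x)<d^r\}$ contains a point at distance at least $\varepsilon$ from $S^\star$.

*Proof.* If the limit in claim 1 were small, take $U$ from Theorem 6.1 and choose finitely many tests as in Theorem 5.5(a). Markov's inequality would give $\nu_d(K\setminus U)\le Ce^{-ck_d}$, contradicting Theorem 6.1.

For claim 2, apply Theorem 6.1 to $E=S^\star$ and use $\int\mathcal K_{d,k}(x,x)\,d\nu_d=\binom{n+k}{n}$. ∎

## 7 Discussion

**Remark 7.1** (Accuracy). Some accuracy condition is necessary. By Proposition 5.4, any fixed tests with $|q_i|<1$ on $S^\star$ can be passed by a solution whose value is essentially at most $m_{d+Ck}$. In Example 5.9, this is a loss of $O(k/d^3)$. The proof of the proposition also gives a practical remedy: reweight a solution by a power of $y_t$, at the cost of $O(k)$ levels.

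**Remark 7.2** (Limitations). The constants are not explicit, and feasible sets with empty interior are not covered. The threshold $\log d$ is proved for the standard ball and cube, along the levels specified in Corollary 5.7. For other descriptions we only prove $\kappa(d)=o(d)$. The statement on Christoffel–Darboux kernels concerns the upper bound hierarchy and sufficiently large polynomial thresholds. We do not treat this kernel for pseudo-moments.

## 8 Conclusion

Under our standing assumption, and for finitely many or interior minimizers, the convergence of moments in [21, 22] extends to the supports found by the power method at order proportional to the level exactly when the hierarchy converges geometrically. The reason is that localization strengthens a relaxation. A localized solution must nearly satisfy the bound of a higher level, which an optimal solution cannot do while the values still increase appreciably. It remains open to find the limit $\widehat S$ exactly in higher dimensions, for instance whether it is the whole ball in Example 5.8.

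## Appendix A. Proof of Lemma 5.2

**Lemma A.1** (Factorization). Fix weights $u_1,\dots,u_r$ of growths $A_1,\dots,A_r$, and $s\ge0$. Let $d\ge2$ and $0\le a_i\le d$. Every polynomial $R$ with $|R|\le\langle z\rangle^s\exp(\sum_ia_iu_i)$ is a sum of at most $d^C$ products $P_1\cdots P_r$ of polynomials with
$$|P_i|\le d^C\langle z\rangle^Ce^{a_iu_i},\qquad\deg P_i\le a_iA_i+C.$$

*Proof.* View $R$ as a function on the diagonal of $(\mathbb C^n)^r$, and put
$$\psi(z_1,\dots,z_r)=2\sum_ia_iu_i(z_i)+2(s+n+1)\log\langle z_1\rangle.$$
The integral of $|R|^2e^{-\psi}$ over the diagonal is bounded. The function $\psi$ has bounded oscillation on balls of radius $d^{-1/\gamma}$. After a dilation, Theorem 3.4(b) gives an entire extension $\tilde R$ with
$$\int|\tilde R|^2\prod_ie^{-2a_iu_i(z_i)}\langle z_i\rangle^{-2s'}\le d^C$$
for a fixed $s'$.

Let $\mathcal H_i$ be the space of entire functions that are square integrable against $e^{-2a_iu_i}\langle z\rangle^{-2s'}$. By the mean value inequality, its unit vectors satisfy $|P|\le d^C\langle z\rangle^{s'}e^{a_iu_i}$. They are therefore polynomials of degree at most $a_iA_i+s'$, and $\dim\mathcal H_i\le d^C$.

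By Fubini's theorem, $\tilde R\in\mathcal H_1\otimes\dots\otimes\mathcal H_r$, with norm at most $d^C$. Expand it in orthonormal bases and restrict to the diagonal. ∎

**Lemma A.2.** Let $u$ be continuous on $\mathbb C^n$, let $\omega\in\mathbb R[X]$ satisfy $\omega>e^{2u}$ on $K$, and fix $A'\in\mathbb N$. There is $C\in\mathbb N$ with the following property. If $l\ge1$, $Q\in\mathbb C[X]_{A'l}$ and $|Q|\le e^{lu}$ within distance one of $K$, then $\omega^l-Q\bar Q\in\mathcal Q_{Cl}$.

*Proof.* For $x\in K$, choose a small polydisc around $x$, of radius $\rho_x$, on which $e^{2u}\le w_x$ for some $w_x<\omega(x)$. Expand $Q$ in powers of $(X-x)/\rho_x$. By Parseval's identity, the squared moduli of the coefficients sum to at most $w_x^l$. By Lagrange's identity and the multinomial theorem, $\Theta_x^l-Q\bar Q$ is SoS, where
$$\Theta_x=w_x\big(1+\|X-x\|^2/\rho_x^2\big)^{A'}.$$

Since $\Theta_x(x)<\omega(x)$, there are $\theta<1$ and finitely many of these polynomials, $\Theta_1,\dots,\Theta_I$, such that the sets $\{\Theta_i<\theta\omega\}$ cover $K$. Choose $\varepsilon>0$ with $\theta(1+I\varepsilon)^I\le1$. Approximating a subordinate partition of unity gives polynomials $\pi_i$ with $\sum_i\pi_i=1$ identically and
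$$\pi_i>0,\qquad\theta(\pi_i+\varepsilon)\omega-\pi_i\Theta_i>0\qquad\text{on }K.$$

Write $g\preceq h$ if $h-g$ lies in the preordering generated by these $2I$ positive polynomials and $\omega$, with all terms of degree $O(l)$. Each product of distinct generators is strictly positive on $K$. By (P), $g\preceq h$ therefore implies $h-g\in\mathcal Q_{Cl}$.

Every $\alpha\in\mathbb N^I$ with $|\alpha|=Il$ has an entry $\alpha_i\ge l$. For such an $i$,
$$\pi^\alpha Q\bar Q\ \preceq\ (\pi^\alpha/\pi_i^l)(\pi_i\Theta_i)^l\ \preceq\ (\theta\omega)^l\prod_{i'}(\pi_{i'}+\varepsilon)^{\alpha_{i'}}.$$
Summing with multinomial coefficients gives $Q\bar Q\preceq(\theta\omega)^l(1+I\varepsilon)^{Il}\preceq\omega^l$. ∎

*Proof of Lemma 5.2.* Apply Lemma A.1 with the four terms $DV,lu,DV,lu$. It writes $R$ as a sum of at most $d^C$ products $PQP'Q'$, where
$$\deg P\le D+C,\qquad\|P\|_K\le d^C,\qquad\deg Q\le Al+C,\qquad|Q|\le d^C\langle z\rangle^Ce^{lu},$$
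and likewise for $P'$ and $Q'$.

The form $L(Q\bar Q\,\cdot)$ belongs to $\mathcal Q^*_{d-\deg Q}$. If the constant in the hypothesis is large enough, then $d-\deg Q\ge\deg P+\kappa(d)$. By (1) and Lemma A.2,
$$L(P\bar PQ\bar Q)\le d^Ce^{\kappa(d)}L(Q\bar Q)\le d^Ce^{\kappa(d)}L(\omega^l).$$
The same bound holds for $P'$ and $Q'$. The Cauchy–Schwarz inequality for $L$ bounds each $|L(PQP'Q')|$ by this quantity, and summing proves the lemma. ∎

## Appendix B. Proof of Lemma 3.1

Say that $\mathcal P(\ell,b,B)$ holds if $L(h\bar h)\le B\|h\|_K^2L(1)$ for all $h\in\mathbb C[X]_\ell$ and $L\in\mathcal Q^*_{\ell+b}$. By (P), for each $\ell$ there is $b$ such that $\mathcal P(\ell,b,2)$ holds.

*The general case.* By Lemma A.1, a polynomial $h\in\mathbb C[X]_\ell$ with $\|h\|_K\le1$ is a sum of at most $\ell^C$ products $PP'$. The factors have norm at most $\ell^C$ on $K$ and degree at most $\ell_1=\lceil\ell/2\rceil+s$, for a fixed $s\in\mathbb N$. Applying $\mathcal P(\ell_1,b,B)$ first to $L(P'\bar P'\,\cdot)$ and then to $L$ shows that
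$$\mathcal P(\ell_1,b,B)\quad\Longrightarrow\quad\mathcal P(\ell,\ b+2s+1,\ \ell^CB^2).$$

Fix $\varepsilon>0$. Choose $\ell_0$ so large that $e^{\varepsilon\ell-\sqrt\ell}\ge2$ for $\ell\ge\ell_0/2$, and such that all $\ell>\ell_0$ satisfy
$$\lfloor\sqrt{\ell_1}\rfloor+2s+1\le\lfloor\sqrt\ell\rfloor,\qquad2(\varepsilon\ell_1-\sqrt{\ell_1})+C\log\ell\le\varepsilon\ell-\sqrt\ell.$$
Choose $b$ with $\mathcal P(\ell,b,2)$ for all $\ell\le\ell_0$. Induction then gives
$$\mathcal P\big(\ell,\ b+\lfloor\sqrt\ell\rfloor,\ e^{\varepsilon\ell-\sqrt\ell}\big)\qquad\text{for all }\ell\ge\ell_0/2.$$
Hence $\kappa(d)\le\lceil\varepsilon d\rceil$ for large $d$.

For the two standard sets, it suffices to prove $\mathcal P(\ell,0,\ell^C)$ for $\ell\ge2$. Up to a factor two, we may take $h$ real with $\|h\|_K\le1$.

*The cube.* The coefficients of $h$ in the tensor Chebyshev basis $T_\alpha$ are at most $2^n$ in modulus. Moreover, $1-T_\alpha^2\in\mathcal Q_{|\alpha|}$. This follows from the univariate identity $1-T_i^2=(1-X^2)U_{i-1}^2$ and from $1-a^2b^2=(1-a^2)+a^2(1-b^2)$. The triangle inequality for the seminorm $L(h^2)^{1/2}$ gives the claim.

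*The ball.* Let $Y_1,\dots,Y_N$ be an orthonormal basis of the polynomials of degree at most $\ell$ on $\mathbb S^n$, for the uniform probability measure. Then $N\le\ell^C$, and $\sum_iY_i^2=N$ by rotation invariance. So on $\mathbb S^n$, the polynomial $N-h^2$ is a sum of squares of polynomials $a+X_{n+1}b$, with $a\in\mathbb R[X]_\ell$ and $b\in\mathbb R[X]_{\ell-1}$. Averaging over the sign of $X_{n+1}$ gives
$$N-h^2=\sum\big(a^2+(1-\|X\|^2)b^2\big)\in\mathcal Q_\ell.\qquad∎$$

## References

[1] V. Andrievskii, H.-P. Blatt. *Discrepancy of Signed Measures and Polynomial Approximation*. Springer, 2002.

[2] L. Baldi, B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. *Math. Program.* 200, 2023.

[3] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

[4] T. Bloom. Some applications of the Robin function to multivariable approximation theory. *J. Approx. Theory* 92, 1998.

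[5] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

[6] J.-P. Demailly, L. Ein, R. Lazarsfeld. A subadditivity property of multiplier ideals. *Michigan Math. J.* 48, 2000.

[7] S. Đurašinović, P. Azzi, J.-B. Lasserre, V. Magron, O. Mula, J. Zhao. Leveraging Christoffel–Darboux kernels to strengthen moment-SOS relaxations. arXiv:2501.14281.

[8] D. Henrion. Solving Stengle's example in rational arithmetic: exact values of the moment-SOS relaxations. arXiv:2512.19141.

[9] D. Henrion, M. Safey El Din. Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544.

[10] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[11] L. Hörmander, J. Wermer. Uniform approximation on compact sets in $\mathbb C^n$. *Math. Scand.* 23, 1968.

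[12] M. Infusino, S. Kuhlmann, T. Kuna, P. Michalski. An intrinsic characterization of moment functionals in the compact case. *IMRN*, 2023.

[13] R. Karapetyan, S. Ma, A. Wodecki, J. Mareček. Recovering lower-dimensional semialgebraic support of a measure from its moments. arXiv:2609.33420.

[14] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

[15] J.-B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.

[16] J.-B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM J. Optim.* 21, 2011.

[17] S. Marx, E. Pauwels, T. Weisser, D. Henrion, J.-B. Lasserre. Semi-algebraic approximation using Christoffel–Darboux kernel. *Constr. Approx.* 54, 2021.

[18] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146, 2014.

[19] W. Pawłucki, W. Pleśniak. Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. *Math. Ann.* 275, 1986.

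[20] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.

[21] C. Schlosser. Convergence rate for linear minimizer-estimators in the moment-sum-of-squares hierarchy. arXiv:2502.18370.

[22] M. Schweighofer. Optimization of polynomials on compact semialgebraic sets. *SIAM J. Optim.* 15, 2005.

[23] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity* 12, 1996.
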